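# Convergence of misspecified learning with many parameters and one signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A myopic Bayesian agent chooses an action from an interval, observes a single output, and estimates a misspecified normal regression with any number $d\ge2$ of unknown coefficients. The regressors form a Chebyshev system, such as the polynomials of a given degree. Suppose that her true payoff is single-peaked, and that every exact fit of her model to $d$ points of the true output curve gives her a concave problem with a nondegenerate interior solution. We prove that from every nondegenerate normal prior, and for almost every true fundamental, her beliefs converge with probability one. No second signal or experimentation is needed. Either her learning stops at a self-confirming belief, or her action converges to the true optimum. Misspecification can bring about the second outcome. A monopolist who fits a line to convex demand with pass-through above $3/2$ reaches the monopoly price with high probability from an open set of priors.

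**Keywords.** Misspecified model, Bayesian learning, convergence, incomplete learning, Berk–Nash equilibrium.

**JEL classification.** D42, D83, D90.

## 1. Introduction

Predictions about agents with wrong models are usually derived from steady states, which presumes that learning settles down. When actions shape the data, it need not (Nyarko 1991). Heidhues, Kőszegi, and Strack (2021), henceforth HKS, show that it does when states and actions are continuous and the posterior is summarized by one number. But even a firm that estimates the intercept and slope of its demand curve needs two. HKS close their paper with this firm. They observe that their methods would require it to see more than its output, and conjecture that convergence can be proved if it receives additional signals.

In this paper, we prove convergence without additional signals and with any number of unknown parameters. The obstacle is that one output at one action cannot identify several parameters. As behavior settles, the normalized information matrix becomes singular. Steady states typically form a continuum, and a small change in the action can cause a large change in beliefs. The usual stochastic approximation theorems do not apply.

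We discuss earlier work in Section 2 and set up the model in Section 3. A myopic agent with a normal prior regresses output on $d$ functions of her one-dimensional action. These functions can fit any $d$ points in exactly one way, as polynomials of degree $d-1$ can. The true output function is smooth and need not lie in their span.

In Section 4, we state the main result. Suppose that the true payoff is single-peaked, and that all exact fits to the true output function give the agent a concave problem with a nondegenerate interior solution. Then, for almost every true fundamental, her beliefs and her expected payoff converge almost surely, and every limiting action is a Berk–Nash equilibrium. If her uncertainty vanishes, her action converges to the true optimum. In this class of problems, an agent with a wrong model cannot become certain while persisting in a suboptimal action.

In Section 5, we drop the condition on exact fits. Beliefs can then fail to converge only if they repeatedly approach a tie between actions, a corner solution, or a failure of the second-order condition.

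In Section 6, we give applications, including the firm that estimates linear demand. A correctly specified firm of this kind almost surely stops learning (Kaji, Kandori, and Yamamoto 2026a). We show that enough curvature in true demand reverses this from an open set of priors. The firm's forecast errors then keep its price moving all the way to the monopoly price. Section 7 concludes.

## 2. Related literature

Esponda and Pouzo (2016), building on Berk (1966), characterize the steady states of misspecified learning. Global convergence has been established for two states by Fudenberg, Romanyuk, and Strack (2017), under conditions that they characterize, and for one-dimensional fundamentals by Heidhues, Kőszegi, and Strack (2018) and HKS. Esponda, Pouzo, and Yamamoto (2021) describe the frequencies of finitely many actions by a differential inclusion. They obtain convergence in identified one-dimensional models and give examples of cycles. Frick, Iijima, and Ishii (2023) obtain convergence from a prediction-accuracy order on models, and Fudenberg, Lanzani, and Strack (2021) study limit points and their stability with finitely many actions. To our knowledge, no earlier result gives global convergence in our setting, even for $d=2$. Our model does not nest that of HKS, where the fundamental and the noise can enter output nonlinearly.

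A second literature concerns correctly specified regressions. Lai and Robbins (1982) and den Boer and Zwart (2014) show that myopic least squares can fail to learn. The closest paper is Kaji, Kandori, and Yamamoto (2026a). For an unknown intercept and slope, they prove that smooth, responsive decision rules almost surely fail to learn, at almost every parameter. Their companion paper (2026b) treats forward-looking agents. Their mechanism is that small changes in the action generate little information and hence still smaller changes. Our Lemma 3 is a version of that mechanism with misspecification and $d$ parameters. Under correct specification, however, convergence of beliefs follows from the martingale convergence theorem. Here it is the main question.

Besbes and Zeevi (2015) and Cho and Libgober (2022) show that a seller with a wrong linear model can find the optimal price by deliberately perturbing her prices. Our agent does not experiment. Cooper, Homem-de-Mello, and Kleywegt (2015) and Baek, Farias, and Wu (2026) study myopic sellers who omit their rivals' prices, the latter through a fluid limit with invariant sign patterns.

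We borrow two standard techniques. One is to approximate recursive least squares by a differential equation (Ljung 1977). The other is to draw the true parameter from a normal distribution, so as to obtain results for almost every parameter (Sternby 1977, Kumar 1990).

## 3. Learning environment

### 3.1 Setup

*The objective environment.* In period $t=0,1,\dots$, the agent chooses $a_t\in A=[\underline a,\overline a]$ and then observes
$$y_{t+1}=Q(a_t)+\epsilon_{t+1},\qquad Q(a)=\phi(a)\cdot\Theta+f(a).$$
Here $\Theta\in\mathbb R^d$ is the fundamental, $d\ge2$, and the $\epsilon_t$ are independent standard normal variables. Her payoff is $r(a_t)y_{t+1}-\kappa(a_t)$, where $r>0$. The functions $\phi,f,r,\kappa$ are infinitely differentiable on $A$. Her true expected payoff is $\pi=rQ-\kappa$.

*The agent's subjective beliefs.* The agent believes that $f=0$. Her prior over the fundamental is $\mathcal N(\theta_0,\Sigma_0)$, with $\Sigma_0$ positive definite. Let
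$$U(a,\theta)=r(a)\phi(a)\cdot\theta-\kappa(a),\qquad V(\theta)=\max_{a\in A}U(a,\theta).$$
She updates by Bayes' rule and chooses $a_t$ to maximize $U(\cdot,\theta_t)$, where $\theta_t$ is her posterior mean. Ties are broken by any measurable function of the history.

**Assumption 1.** For every $v\ne0$, the function $\phi(\cdot)\cdot v$ has at most $d-1$ zeros in $A$, counted with multiplicity.

This says that $\phi$ is an extended Chebyshev system, and we maintain it throughout. Examples are $(1,a,\dots,a^{d-1})$, distinct exponentials, and distinct powers of a positive action.

Given a smooth function $F$ and nodes $x_1,\dots,x_d\in A$, exactly one $\theta$ makes $F-\phi\cdot\theta$ vanish at the nodes, with repeated nodes counted as multiple zeros. We call this $\theta$ an *interpolant* of $F$. For $\phi=(1,a)$, the interpolants are the secants and tangents.

**Assumption 2.** There is an interior $a^*$ such that $\pi'>0$ on $[\underline a,a^*)$ and $\pi'<0$ on $(a^*,\overline a]$.

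**Assumption 3.** Every interpolant $\theta$ of $Q$ satisfies $U_{aa}(\cdot,\theta)<0$ on $A$ and $U_a(\underline a,\theta)>0>U_a(\overline a,\theta)$.

Assumption 3 corresponds to the concavity and boundary conditions of HKS, but it is imposed only on interpolants. For $d\geq3$, it implies Assumption 2, as one sees by letting all nodes coincide. We write $\theta^\circ$ for the interpolant of $Q$ with all nodes at $a^*$.

### 3.2 Preliminaries

The posterior is $\mathcal N(\theta_t,\Sigma_t)$, with precision $R_t=\Sigma_t^{-1}=\Sigma_0^{-1}+\sum_{s<t}\phi_s\phi_s^\top$, where $\phi_s=\phi(a_s)$. Let $k_t=\phi_t^\top\Sigma_t\phi_t$, and let $\xi_{t+1}=y_{t+1}-\phi_t\cdot\theta_t$ be the forecast error. Then
$$\theta_{t+1}=\theta_t+\frac{\Sigma_t\phi_t}{1+k_t}\xi_{t+1},\qquad \Sigma_{t+1}=\Sigma_t-\frac{\Sigma_t\phi_t\phi_t^\top\Sigma_t}{1+k_t}.\tag{1}$$
We denote the smallest eigenvalue of $R_t$ by $\lambda_t$. It is nondecreasing, and the agent's uncertainty vanishes if and only if $\lambda_t\to\infty$.

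Define the agent's *bias* $D_t$, her *misfit* $g_t$, and her *mean surprise* $e_t$ by
$$D_t=\Sigma_t\sum_{s<t}\phi_sf(a_s),\qquad g_t=f-\phi\cdot D_t,\qquad e_t=g_t(a_t).$$
An observer who shares her prior but knows $f$ has posterior mean $\theta_t^*=\theta_t-D_t$, and expects her next forecast error to be $e_t$. The bias evolves according to
$$D_{t+1}=D_t+\frac{\Sigma_t\phi_t}{1+k_t}e_t.\tag{2}$$

Our first lemma bounds how wrong the agent can be in terms of how little she knows.

**Lemma 1.** *There is a constant $C$ such that the following hold for every sequence of actions and every $t$.*

*(i) $|D_t|\le C$ and $\sum_{s<t}g_t(a_s)^2+\sum_{s<t}e_s^2\le C\lambda_t$.*

*(ii) $g_t(b)^2\le C\lambda_t\,\phi(b)^\top\Sigma_t\phi(b)$ for all $b\in A$.*

*(iii) For every closed interval $J\subseteq A$ of positive length, $D_t$ is within distance $C(1+\#\{s<t:a_s\notin J\})/\lambda_t$ of the convex hull of the interpolants of $f$ with nodes in $J$.*

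## 4. Convergence of the agent's beliefs

**Theorem 1.** *Fix $\phi,f,r,\kappa$ and the prior, and let Assumption 1 hold. For Lebesgue-almost every $\Theta$ at which Assumptions 2 and 3 hold, the following is true with probability one. The posterior converges, $(\theta_t,\Sigma_t)\to(\theta_\infty,\Sigma_\infty)$, and $\pi(a_t)\to V(\theta_\infty)$. Moreover, one of two cases obtains.*

*(i) $\Sigma_\infty\ne0$, and $(a_t)$ has at most $\min\{2,d-1\}$ accumulation points, all of them optimal under $\theta_\infty$.*

*(ii) $\Sigma_\infty=0$, $a_t\to a^*$, and $\theta_\infty=\theta^\circ$.*

In particular, the action converges if $d=2$, and for any $d$ it converges whenever the limiting belief has a unique optimal action.

The intuition is as follows. If $\lambda_t$ is bounded, Lemma 1 makes the mean surprises square-summable, and convergence is easy. If $\lambda_t\to\infty$, we measure time in units of $\lambda_t$ periods rather than $t$ periods. On this clock the singularity disappears. The mean belief $\theta$ and the rescaled covariance $S$ follow
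$$\dot\theta=S\phi(a)\,e,\qquad \dot S=-S\phi(a)\phi(a)^\top S,\tag{3}$$
where $a$ is optimal under $\theta$, $g=Q-\phi\cdot\theta$, and $e=g(a)$.

Let $\psi=(r\phi)'$ and $w(b)=\psi(b)^\top S\phi(b)$. Then $q=w(a)$ is the perceived covariance between the marginal payoff and expected output. With $k=\phi(a)^\top S\phi(a)$ and $h=-U_{aa}(a,\theta)$, differentiation gives
$$\dot V=rke,\qquad \dot a=\frac{qe}{h},\qquad \dot e=\Big(\frac{g'(a)q}{h}-k\Big)e,\qquad \dot q=\Big(\frac{w'(a)e}{h}-k\Big)q.\tag{4}$$
Neither $e$ nor $q$ can change sign. Hence, whatever the number of parameters, both the action and the perceived value $V$ move monotonically along (3).

This does not finish the argument, because the agent may rest for a long time and then be sent off again by noise. To exclude infinitely many such episodes, we look at the lowest perceived value to which she keeps returning. Suppose that it is below $\pi(a^*)$. When her perceived value is near this level, she cannot have much experience with distant actions, since that experience would recommend them. She is therefore uncertain about the slope of output. We show that from such a position she reaches a state in which learning stops with probability at least one half. She cannot escape infinitely many of these states.

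We next relate the limit to Berk–Nash equilibrium.

**Proposition 1.** *In the setting of Theorem 1, the following also hold with probability one.*

*(i) Every accumulation point $b$ of $(a_t)$ is optimal under the limiting belief, and $\phi(b)\cdot\theta=Q(b)$ for every $\theta$ in the support of that belief.*

*(ii) If $d=2$, then $a_t\to a^*$ if and only if $\Sigma_\infty=0$.*

By part (i), each parameter that the agent continues to entertain has zero Kullback–Leibler divergence at $b$. Thus $b$ is a Berk–Nash equilibrium, and indeed a self-confirming one.

## 5. Generalizations

Assumption 3 is used only to keep the agent's problem well behaved in the long run.

**Definition 1.** A mean belief $\theta$ is *regular* if $U(\cdot,\theta)$ has a unique maximizer $a(\theta)$, this maximizer is interior, and $U_{aa}(a(\theta),\theta)<0$.

Regular beliefs form an open set on which $a(\cdot)$ is smooth.

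**Theorem 2.** *Let Assumption 1 hold. For Lebesgue-almost every $\Theta$ at which Assumption 2 holds, with probability one $(\theta_t)$ is bounded, and either the conclusions of Theorem 1 and Proposition 1 hold or $(\theta_t)$ has an accumulation point that is not regular.*

HKS show that restricting a firm to two prices can make its behavior fluctuate forever. Theorem 2 identifies degeneracy in the agent's choice problem as the only possible source of nonconvergent beliefs in our setting. The number of parameters is not a separate source.

## 6. Economic applications

*Estimating a linear demand curve.* Let $a$ be a price and $Q$ expected demand. Take $\phi=(1,a)$, $\kappa=0$, and $r(a)=a-c_0$, where $c_0<\underline a$ is marginal cost. Suppose that $Q>0$, $Q'<0$, and $Q''\ge0$, and that profit satisfies Assumption 2.

Then Assumption 3 holds. Every secant and tangent slopes downward, so perceived profit is concave and peaks halfway between $c_0$ and the line's choke price. By convexity, this choke price lies between those of the tangents at $\underline a$ and $\overline a$. The peak is interior because $\pi'(\underline a)>0>\pi'(\overline a)$. For almost every $\Theta$, therefore, the firm's price and its estimates of both coefficients converge on sales data alone.

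Can the firm end up at the monopoly price? If its model is correct, Theorem 5 of Kaji, Kandori, and Yamamoto (2026a) gives $\Sigma_\infty\neq0$ almost surely for almost every such $\Theta$, so by Proposition 1(ii) it does not. If its model is wrong, it can. The next result applies to general $r$ and $\kappa$, and has no exceptional set of fundamentals.

**Theorem 3.** *Let $\phi=(1,a)$, let Assumptions 2 and 3 hold, and suppose that*
$$0<-\pi''(a^*)<-\tfrac13U_{aa}(a^*,\theta^\circ).\tag{5}$$
*For every $\varepsilon>0$, there is a nonempty open set of priors from which, with probability at least $1-\varepsilon$, $\Sigma_t\to0$ and $a_t\to a^*$.*

For the monopolist, $U_{aa}(a^*,\theta^\circ)=2Q'(a^*)$ and the cost pass-through rate is $Q'(a^*)/\pi''(a^*)$. Condition (5) thus says that pass-through exceeds $3/2$. It holds for constant-elasticity demand with elasticity between $1$ and $3$.

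Intuitively, a line fitted to convex demand underpredicts sales at prices beyond the firm's experience. A price move therefore brings a pleasant surprise, which prompts a further move in the same direction. Under (5), these surprises can outweigh sampling error forever.

*Learning a technology.* Let $a$ be an input, $r=1$, and $\kappa$ the cost of the input. If the agent fits a line and $\kappa''>0$, Assumption 3 reduces to $\kappa'(\underline a)<Q'<\kappa'(\overline a)$ on $A$.

Suppose instead that she fits a polynomial of degree $d-1$, that $\pi''<0$ with an interior peak, and that $\sup_A|Q^{(j)}|$ grows at most exponentially in $j$. An example is $Q(a)=1-\exp(-a)$ with a suitable linear cost. By Rolle's theorem, the $j$th derivative of any interpolation error is at most $\sup|Q^{(d)}|\,(\overline a-\underline a)^{d-j}/(d-j)!$ in absolute value. Hence Assumption 3 holds for all large $d$.

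*Overconfidence.* Let $\underline a>0$, $\phi=(a,a^2,\dots,a^d)$, and $f=-\Delta$. The agent dogmatically overestimates her baseline output by $\Delta$ while learning how output responds to effort. Interpolants of $Q$ are within $O(\Delta)$ of $\Theta$. So if $U_{aa}(\cdot,\Theta)<0$ with an interior peak, Assumptions 2 and 3 hold for small $\Delta$.

## 7. Conclusion

For a myopic agent with a Chebyshev regression model, a single-peaked true payoff, and a regular choice problem, one signal generically suffices for convergence in any number of parameters.

Several questions remain. Our proof uses a one-dimensional action, and it does not cover an agent who values experimentation. We do not know whether the null set of fundamentals in Theorem 1 can be removed. Finally, we have shown that (5) is sufficient for reaching the optimum from some priors, but not that it is necessary.

## Appendix: Proofs

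The letters $c$ and $C$ denote positive constants that may change from line to line. Let $z_t=|\Sigma_t\phi_t|$. The sequence $k_t$ is bounded and $z_t^2\le k_t/\lambda_t$. Taking traces in (1) gives
$$\sum_{t\ge T}z_t^2\le C/\lambda_T.\tag{6}$$

### A.1 Proof of Lemma 1

Square brackets denote divided differences. By Assumption 1, the matrix with rows $\phi[x_1,\dots,x_j]$, $j=1,\dots,d$, is invertible for every $x\in A^d$. It is continuous in $x$. So interpolants are bounded and continuous in their nodes, and every $u=\phi\cdot v$ with $|v|=1$ satisfies $\max_j|u[x_1,\dots,x_j]|\ge c$.

Fix such a $u$. Define recursively $u_j(b)=u[x_1,\dots,x_{j-1},b]$, and let $x_j$ minimize $|u_j|$ on $A$. Since $(b-x_j)u_{j+1}(b)=u_j(b)-u_j(x_j)$, we have $|b-x_j||u_{j+1}(b)|\le2|u_j(b)|$. Choosing $j\le d$ with $|u_j(x_j)|\ge c$, and using that $A$ is bounded, we obtain
$$|u(b)|\ge2^{1-j}|u_j(x_j)|\prod_{i<j}|b-x_i|\ge c\prod_{i\le d}|b-x_i|.$$
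The interpolant $\vartheta$ of $f$ at these nodes has error at most $C\prod_{i\le d}|b-x_i|$. Hence $|f-\phi\cdot\vartheta|\le C|u|$ on $A$.

Now let $v$ be a unit eigenvector of $R_t$ with eigenvalue $\lambda_t$. Then $\sum_{s<t}u(a_s)^2\le\lambda_t$ and $u(b)^2\le\lambda_t\phi(b)^\top\Sigma_t\phi(b)$. The function
$$L_t(\theta)=\theta^\top R_0\theta+\sum_{s<t}\big(f(a_s)-\phi_s\cdot\theta\big)^2$$
equals $L_t(D_t)+(\theta-D_t)^\top R_t(\theta-D_t)$. Adding one observation and minimizing gives $L_{t+1}(D_{t+1})=L_t(D_t)+e_t^2/(1+k_t)$. Since $L_t(\vartheta)\le C\lambda_t$, both $L_t(D_t)$ and $(\vartheta-D_t)^\top R_t(\vartheta-D_t)$ are at most $C\lambda_t$. This proves (i).

For (ii), write $g_t=(f-\phi\cdot\vartheta)+\phi\cdot(\vartheta-D_t)$. Bound the first term by $C|u|$ and the second by Cauchy–Schwarz in the norm given by $R_t$.

For (iii), let $\vartheta_J$ be a least squares fit of $f$ to the past actions in $J$. If these include $d$ distinct points, Cramer's rule and the Cauchy–Binet formula express $\vartheta_J$ as an average of the interpolants at $d$ distinct such points, weighted by squared determinants. This identity is due to Jacobi. Otherwise, take for $\vartheta_J$ an interpolant with nodes in $J$ that include all these points. In both cases, the normal equations give
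$$R_t(D_t-\vartheta_J)=\sum_{s<t:\,a_s\notin J}\phi_s\big(f(a_s)-\phi_s\cdot\vartheta_J\big)-R_0\vartheta_J,$$
and (iii) follows. □

### A.2 States in which learning is likely to stop

Until Section A.5, probabilities refer to the law under which $\Theta$ is drawn from the agent's prior and output follows the true model. Let $\mathcal F_t$ be generated by $y_1,\dots,y_t$. Given $\mathcal F_t$,
$$\Theta\sim\mathcal N(\theta_t^*,\Sigma_t),\qquad \xi_{t+1}\sim\mathcal N(e_t,1+k_t).$$
Every conditional moment of $\xi_{t+1}$ is bounded, by Lemma 1(i).

Let $\mathcal K$ be a compact set of regular beliefs. Choose $\rho_{\mathcal K}>0$ so that if $\theta,\theta'\in\mathcal K$ and $|\theta-\theta'|\le\rho_{\mathcal K}$, then $-U_{aa}(\cdot,\theta')\ge c$ between $a(\theta)$ and $a(\theta')$. Call step $t$ *good* (for $\mathcal K$) if $\theta_t,\theta_{t+1}\in\mathcal K$ and $|\theta_{t+1}-\theta_t|\le\rho_{\mathcal K}$.

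Put $w_t(b)=\psi(b)^\top\Sigma_t\phi(b)$ and $q_t=w_t(a_t)$. For $\theta_t\in\mathcal K$, put
$$h_t=-U_{aa}(a_t,\theta_t),\qquad \alpha_t=g_{t+1}'(a_t)/h_t,\qquad\beta_t=w_{t+1}'(a_t)/h_t.$$
These are $\mathcal F_t$-measurable, with $|\alpha_t|\le C$ and $|\beta_t|\le C/\lambda_t$.

**Lemma 2.** *On a good step, with $\xi=\xi_{t+1}$,*
$$(1+k_t)(a_{t+1}-a_t)=q_t\big(\xi/h_t+O(z_t\xi^2)\big),\tag{7}$$
$$(1+k_t)e_{t+1}=e_t+q_t\big(\alpha_t\xi+O(z_t\xi^2)\big),\tag{8}$$
$$(1+k_t)q_{t+1}=q_t\big(1+\beta_t\xi+O(z_t\xi^2/\lambda_t)\big)=q_t\big(1+O(|\xi|/\lambda_t)\big).\tag{9}$$

**Proof.** By (1), $U_a(a_t,\theta_{t+1})=q_t\xi/(1+k_t)$. The mean value theorem gives $a_{t+1}-a_t=q_t\xi/((1+k_t)\tilde h)$ with $\tilde h\ge c$. Both the action and the mean belief move by $O(z_t|\xi|)$, so $\tilde h=h_t+O(z_t|\xi|)$. This is (7).

By (1) and (2), $g_{t+1}(a_t)=e_t/(1+k_t)$ and $w_{t+1}(a_t)=q_t/(1+k_t)$. Apply the mean value theorem to $g_{t+1}$ and $w_{t+1}$, whose first two derivatives are $O(1)$ and $O(1/\lambda_t)$, respectively. □

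Call period $T$ a *$(p,\delta)$-trap* if
$$\lambda_T\ge\frac1\delta,\quad \lambda_Tk_T\le\delta,\quad \lambda_T\psi(a_T)^\top\Sigma_T\psi(a_T)\ge p,\quad \lambda_T|q_T|\le\delta\Big(\frac{\delta}{\lambda_T}-e_T\Big).\tag{10}$$

**Lemma 3.** *Fix $\mathcal K$ and $p>0$. For all sufficiently small $\delta$, if $T$ is a $(p,\delta)$-trap, then with probability at least $1/2$ given $\mathcal F_T$, either $(\lambda_t)$ is bounded or some step $t\ge T$ is not good.*

**Proof.** We condition on $\mathcal F_T$ and may assume $\theta_T\in\mathcal K$. Constants may depend on $\mathcal K$ and $p$, but not on $\delta$ or $T$. Write
$$\lambda=\lambda_T,\qquad u_t=\frac\delta\lambda-e_t,\qquad \ell_t=\frac{u_t}\lambda+\frac1{\lambda^2},\qquad \Pi_t=\prod_{T\le s<t}(1+k_s).$$
Let $Z_T=q_T$ and $Z_{t+1}=Z_t(1+X_{t+1})$, where $X_{t+1}$ is $\beta_t\xi_{t+1}$ plus the first remainder in (9). On a step that is not good, we set all remainders to zero. Thus $Z_t=\Pi_tq_t$ as long as all steps have been good.

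Let $\tau$ be the first $t>T$ such that step $t-1$ was not good or one of the following fails:

(a) $|Z_t|\le100|q_T|$;

(b) $|a_t-a_T|\le\sqrt\delta$;

(c) $\lambda|q_t|\le200\,\delta u_t$;

(d) $\lambda\psi(a_T)^\top\Sigma_t\psi(a_T)\ge p/2$.

All four hold at $T$.

*Step 1: a supermartingale.* Let $T\le t<\tau$. By (c), $u_t\ge0$. By (b) and $\Sigma_t\preceq\Sigma_T$, we have $\lambda k_t\le C\delta$, so $z_t\le C\sqrt\delta/\lambda$. Since $\phi'=(\psi-r'\phi)/r$,
$$w'_{t+1}(a_t)=\psi(a_t)^\top\Sigma_{t}\psi(a_t)/r(a_t)+O(z_t).$$
So (b) and (d) imply $c/\lambda\le\beta_t\le C/\lambda$ for small $\delta$.

For all real $x$, $|1+x|^{1/2}\le1+x/2-x^2/8+C|x|^3$. Using $1/\lambda\le\delta$, we get for small $\delta$
$$\mathbb E\big[|1+X_{t+1}|^{1/2}\mid\mathcal F_t\big]\le1+\frac{\beta_te_t}2-\frac{\beta_t^2}8+\frac{C\sqrt\delta}{\lambda^2}\le1-c\ell_t.$$
Hence $|Z_t|^{1/2}+c\sum_{T\le s<t}|Z_s|^{1/2}\ell_s$, stopped at $\tau$, is a nonnegative supermartingale. By the maximal inequality, (a) holds up to and including $\tau$ with probability at least $9/10$. Since (a) always holds before $\tau$, we also obtain
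$$\mathbb E\sum_{T\le t<\tau}|Z_t|\ell_t\le C|q_T|.\tag{11}$$

*Step 2: cumulative changes.* By (7) and (8), as long as steps are good, each of $a_t-a_T$ and $\Pi_te_t-e_T$ equals a sum
$$\sum_{T\le s<t}Z_s\big(G_s\xi_{s+1}+O(\xi_{s+1}^2/\lambda)\big)$$
with $G_s$ bounded and $\mathcal F_s$-measurable. Before $\tau$, we have $|e_s|+1/\lambda\le C\lambda\ell_s$ and $Z_s^2\le100|q_T|\lambda^2|Z_s|\ell_s$. Split $\xi_{s+1}$ into $e_s$ and a martingale difference. By (11) and Doob's inequality, the supremum of the absolute value of either stopped sum has expectation at most $C\lambda|q_T|$. So there is a constant $C_1$ such that, with probability at least $9/10$, both sums stay within $C_1\lambda|q_T|$ of zero up to and including $\tau$.

Also, (c) gives $q_t^2\le200\,\delta|Z_t|\ell_t$ before $\tau$, and (10) gives $\lambda|q_T|\le C\delta$. By (11), $\sum_{T\le t<\tau}q_t^2$ has expectation at most $C\delta^2/\lambda$. For small $\delta$, it is at most $\delta/\lambda$ with probability at least $9/10$.

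*Step 3: the conditions persist.* Suppose that these three events occur, that $\tau<\infty$, and that steps $T,\dots,\tau-1$ are good. Then (a) holds at $\tau$. So does (b), since $C_1\lambda|q_T|\le C\delta\le\sqrt\delta$. For (c), $\Pi_\tau\ge1$ and (10) give
$$\Pi_\tau u_\tau\ge u_T-C_1\lambda|q_T|\ge\frac{\lambda|q_T|}{2\delta}\ge\frac{\lambda\Pi_\tau|q_\tau|}{200\,\delta}.$$
For (d), by (1), (b), and (6), the quantity $\psi(a_T)^\top\Sigma_t\psi(a_T)$ has fallen by at most
$$\sum_{T\le t<\tau}(2q_t^2+C\delta z_t^2)\le C\delta/\lambda.$$
So all four conditions hold at $\tau$, a contradiction. With probability at least $7/10$, therefore, some step is not good or $\tau=\infty$. In the latter case, (d) bounds $\lambda_t$. □

### A.3 Paths on which uncertainty vanishes

The arguments of this section are deterministic. Fix a $\Theta$ satisfying Assumption 2 and a sample path such that
$$\lambda_t\to\infty,\qquad\theta_t^*\to\Theta,\qquad\text{all accumulation points of }(\theta_t)\text{ are regular}.\tag{12}$$
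Then $(\theta_t)$ is bounded, and its increments vanish by (2). So do the increments of $(a_t)$, and all late steps are good for some $\mathcal K$. Moreover, $g_t-(Q-\phi\cdot\theta_t)\to0$ uniformly, together with its derivatives.

Let $\Omega$ be the compact set of accumulation points of $(\theta_t,\lambda_t\Sigma_t)$. We attach to a pair $(\theta,S)$ the objects $a,g,e,k,w,q,h$ of Section 4. On $\Omega$, we have $\|S\|=1$ and, by Lemma 1(ii),
$$g(b)^2\le C\phi(b)^\top S\phi(b)\quad\text{for all }b\in A.\tag{13}$$
If $S\phi(b)=0$, then applying (13) at $b$ and at points tending to $b$ gives
$$g(b)=0,\qquad g'(b)^2\le C\phi'(b)^\top S\phi'(b),\qquad w'(b)=r(b)\,\phi'(b)^\top S\phi'(b)=\frac{\psi(b)^\top S\psi(b)}{r(b)}.\tag{14}$$

**Lemma 4.** *There is a $\sigma_0>0$ with the following property. Suppose that $(\theta_t,\lambda_t\Sigma_t)$ converges along $T_j\to\infty$. Along a subsequence, $(\theta_t,\lambda_{T_j}\Sigma_t)$ evaluated at $t=T_j+\lfloor\sigma\lambda_{T_j}\rfloor$ converges, locally uniformly in $\sigma\in[-\sigma_0,\infty)$, to a solution of (3). On this solution, (4) holds, the signs of $e$ and $q$ are constant, and $\dot V(0)$ has the sign of $e(0)$.*

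**Proof.** In each period, $\lambda_t$ rises by at most $\max|\phi|^2$. With $\sigma_0=1/(3\max|\phi|^2)$, the periods in question tend to infinity and satisfy $\|\lambda_{T_j}\Sigma_t\|\le2$ for large $j$. By (1) and (2), $D_t$ and $\lambda_{T_j}\Sigma_t$ are bounded and have increments $O(1/\lambda_{T_j})$. The Arzelà–Ascoli theorem gives a convergent subsequence.

Each limit $\theta(\sigma)$ is an accumulation point of $(\theta_t)$, so it is regular and the actions converge to $a(\theta(\sigma))$. Summing (1) and (2) and passing to the limit, with $k_t\to0$ and $\theta^*_t\to\Theta$, gives (3) in integral form. The envelope theorem and the first-order condition give (4). Its last two equations are linear and homogeneous in $e$ and $q$, respectively, with continuous coefficients, so signs are preserved. Finally, (13) shows that $k(0)>0$ if $e(0)\ne0$. □

Let $\underline V=\liminf V(\theta_t)$. The definitions and the first-order condition imply
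$$r(a)e=\pi(a)-V(\theta),\qquad r(a)g'(a)=\pi'(a)-r'(a)e.\tag{15}$$

**Lemma 5.** *We have $e=0$ wherever $V$ attains its minimum or maximum on $\Omega$. Hence $\underline V\le\pi(a^*)$. If $\underline V=\pi(a^*)$, then $a_t\to a^*$ and $\theta_t\to\theta^\circ$.*

**Proof.** At such a point, $\sigma=0$ is an interior extremum of $V(\theta(\sigma))$, so $e=0$ by Lemma 4. By (15), $\limsup V(\theta_t)\le\pi(a^*)$.

If $\underline V=\pi(a^*)$, then $V$ is constant on $\Omega$. So $e=0$ and $\pi(a)=\pi(a^*)$ throughout $\Omega$, and $a_t\to a^*$. Lemma 1(iii), applied to shrinking intervals around $a^*$, gives $\theta_t\to\theta^\circ$. □

For the rest of this section, **suppose that $\underline V<\pi(a^*)$.** The set $B=\{b:\pi(b)=\underline V\}$ has one or two points, and $\gamma=\min_B|\pi'|/(2\max r)$ is positive. For $b\in B$, let $J(b)=A\cap[b-\rho,b+\rho]$. We choose $\rho>0$ so small that these intervals are disjoint and

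(P1) every interpolant $\vartheta$ of $f$ with nodes in $J(b)$ has $|f'-\phi'\cdot\vartheta|\le\gamma/2$ on $J(b)$.

This is possible by Rolle's theorem, since $d\ge2$. Reducing $\rho$ and then choosing $\eta>0$ small, we can ensure that for each point of $\Omega$ with $V(\theta)\le\underline V+3\eta$, there is a $b\in B$ such that

(P2) $|a-b|<\rho/2$, and on $J(b)$ the derivative $g'$ has the sign of $\pi'(b)$ and satisfies $|g'|>\gamma$;

(P3) $U(b',\theta)<V(\theta)-5\eta$ whenever $|b'-b|\ge\rho$;

(P4) if $S\phi(b')=0$ for some $b'\in J(b)$, then $w$ is strictly increasing on $J(b)$.

Indeed, Lemma 5 and compactness imply that $e\to0$ as $V\downarrow\underline V$ within $\Omega$. So (P2) follows from (15) and the boundedness of $g''$. Property (P3) follows from compactness and the uniqueness of the maximizer. For (P4), (14) gives $w'(b')\ge c\gamma^2$, while $|w''|\le C$, and neither constant depends on $\rho$.

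A *sojourn* is a maximal run of consecutive periods with $V(\theta_t)\le\underline V+3\eta$. By compactness, (P2) and (P3) hold for $(a_t,g_t,\theta_t)$ in all late periods of sojourns. Since the increments of $a_t$ vanish, the associated $b$ is the same in all late periods of any one sojourn.

**Lemma 6.** *There is a $\Lambda$ such that $\lambda_t\le\Lambda\lambda_T$ whenever $T$ is large and $t\ge T$ is in the same sojourn as $T$. In particular, every sojourn ends.*

**Proof.** Let $J=J(b)$ be the associated interval. Apart from a fixed number of initial periods, each $s<T$ with $a_s\notin J$ satisfies, by (P3),
$$\eta\le V(\theta_s)-U(a_s,\theta_T)=r(a_s)\big(g_T(a_s)-e_s+\phi_s\cdot(\theta_s^*-\theta_T^*)\big).$$
Since $\theta_s^*$ converges, all but a fixed number of these $s$ have $|g_T(a_s)|+|e_s|\ge c\eta$. By Lemma 1(i), at most $C\lambda_T$ actions before $T$ lie outside $J$, where $C$ now depends on $\eta$ and on the path. The actions from $T$ to $t$ lie in $J$. By (P2), (P1), and Lemma 1(iii),
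$$\gamma<|g_t'(a_t)|\le\gamma/2+C\lambda_T/\lambda_t.$$
This gives the bound. Sojourns end because $\lambda_t\to\infty$. □

The perceived value therefore exceeds $\underline V+3\eta$ infinitely often, and it returns near $\underline V$ infinitely often. Choose $T_j\le T_j'$, tending to infinity, such that
$$V(\theta_{T_j-1})>\underline V+2\eta,\qquad V(\theta_t)\le\underline V+2\eta\ \text{ on }[T_j,T_j'],\qquad V(\theta_{T_j'})\le\underline V+\eta.$$
Let $T_j''$ be the last period of the sojourn containing $T_j$. Pass to a subsequence along which these sojourns share one interval $J=J(b)$ and Lemma 4 applies at $T_j$. The limiting solution has $V(\theta(0))=\underline V+2\eta$.

**Lemma 7.** *This solution has $e<0$. In particular, $\Omega$ contains a point with $e<0$.*

**Proof.** Suppose that $e(0)\ge0$. Then $V$ is nondecreasing along the solution, so $(T_j'-T_j)/\lambda_{T_j}\to\infty$. Consequently $V(\theta(\sigma))\le\underline V+2\eta$ for all $\sigma\ge0$, which forces $e(0)=0$.

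Then $\theta$ and $a$ are constant, $\pi(a)=\underline V+2\eta$, and $\dot k=-k^2$, so $k(\sigma)\to0$. Since $\Sigma_t$ is decreasing, Lemma 6 gives $\lambda_{T_j'}\phi(a)^\top\Sigma_{T_j'}\phi(a)\to0$. By Lemma 1(ii), $g_{T_j'}(a)\to0$. Thus $V(\theta_{T_j'})\ge U(a,\theta_{T_j'})\to\underline V+2\eta$, a contradiction. □

**Lemma 8.** *Suppose in addition that*
$$\text{only finitely many }t\text{ have both }z_t>\lambda_t^{-4}\text{ and }|\xi_{t+1}|>\sqrt{\lambda_t}.\tag{16}$$
*Then there is a $p>0$ such that, for every $\delta\in(0,p]$, infinitely many periods are $(p,\delta)$-traps.*

**Proof.** There is a $p>0$ such that, in late periods of sojourns, $\lambda_tk_t\le p$ implies $\lambda_t\psi(a_t)^\top\Sigma_t\psi(a_t)\ge p$. Otherwise some point of $\Omega$ with $V\le\underline V+3\eta$ would have $S\phi(a)=S\psi(a)=0$, contradicting (14) and (P2). So it suffices to find arbitrarily late periods of sojourns that satisfy the second and fourth conditions in (10).

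On the solution of Lemma 7, $V$ is nonincreasing, so $(T_j''-T_j)/\lambda_{T_j}\to\infty$. By Lemmas 1(ii) and 6, inequality (13) holds at every $\sigma\ge0$ with constant $C\Lambda$.

As $\sigma\to\infty$, the monotone functions $a(\sigma)$ and $S(\sigma)$ converge, say to $\hat a\in J$ and $\hat S$. Since $\int_0^\infty|S\phi(a)|^2d\sigma\le\operatorname{tr}S(0)$, we have $\hat S\phi(\hat a)=0$ and $k\to0$. Apply (14), with constant $C\Lambda$, to $\hat S$ and any accumulation point of $\theta(\sigma)$. Together with (15) and (P2), this gives
$$\pi(\hat a)\le\underline V+2\eta,\qquad w'(a)\ge c\ \text{ for all large }\sigma.\tag{17}$$
Let $\iota\in\{-1,1\}$ be the sign of $\pi'(b)$. By (P2), it is also the sign of $g'$ on $J$. We distinguish two cases according to the constant sign of $q$.

*Case 1: $\iota q\ge0$.* Let $\Pi(\sigma)=\exp\int_0^\sigma k$. By (4), $\Pi|e|$ is nondecreasing. By (4) and (17), for large $\sigma$,
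$$\frac{d}{d\sigma}\big(\Pi|q|\big)\le-c|e|\,\Pi|q|.$$
In particular, $\Pi q$ is bounded.

We claim that $\int_0^\infty|e|=\infty$. Since $\dot k=-k^2+2\phi'(a)^\top S\phi(a)\,\dot a$,
$$\ddot\Pi=2\,\phi'(a)^\top S\phi(a)\,\frac{\Pi q\,e}{h}=O(|e|).$$
If $|e|$ were integrable, $\Pi$ would grow at most linearly. But then $|e|\ge|e(0)|/\Pi$ would not be integrable. This proves the claim.

It follows that $\Pi q\to0$, and hence that $q/e\to0$. Choose $\sigma$ with $\Lambda k(\sigma)<\delta$ and $\Lambda|q(\sigma)|<-\delta e(\sigma)$. By Lemma 6, period $T_j+\lfloor\sigma\lambda_{T_j}\rfloor$ is a trap for all large $j$.

*Case 2: $\iota q<0$.* We show that $q_t$ changes sign before the sojourn ends. Along a further subsequence, let $(\theta^+,S^+)\in\Omega$ be the limit at the times $T_j''$, and mark its associated objects by $+$. Then $V(\theta^+)=\underline V+3\eta$ and $a^+\in J$.

By Lemma 6, $S^+\preceq\Lambda S(\sigma)$ for every $\sigma\geq 0$. So $S^+\phi(\hat a)=0$, and therefore $g^+(\hat a)=w^+(\hat a)=0$. By (17), $U(\hat a,\theta^+)=\pi(\hat a)<V(\theta^+)$, so $a^+\ne\hat a$. By (P2), $e^+$ is nonzero and has the sign of $\iota(a^+-\hat a)$.

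Now apply Lemma 4 at $T_j''$. On that solution, $V\le\underline V+3\eta$ for $\sigma\in[-\sigma_0,0]$, with equality at zero. Hence $e^+>0$. So $a^+-\hat a$ has sign $\iota$, and by (P4), so does $q^+$.

For large $j$, there is therefore a $t\in[T_j,T_j'')$ with $q_t\ne0$ and $q_tq_{t+1}\le0$. By (9), $|\xi_{t+1}|\ge c\lambda_t$. By (16), $z_t\le\lambda_t^{-4}$. Thus $k_t$ and $|q_t|$ are $O(\lambda_t^{-4})$, and Lemma 1(ii) gives $|e_t|=O(\lambda_t^{-3/2})$. For large $j$, this period is a trap. □

### A.4 Proofs of Theorems 1 and 2 and Proposition 1

**Proof of Theorem 2.** It suffices to prove the assertion almost surely, under the joint law, on the event that $\Theta$ satisfies Assumption 2. Fubini's theorem then gives it for almost every such $\Theta$.

The martingale $\theta_t^*$ converges and $\Sigma_t$ decreases to a limit. Passing to the limit in conditional characteristic functions shows that $\Theta\sim\mathcal N(\theta_\infty^*,\Sigma_\infty)$ given $\mathcal F_\infty$. In particular, $\Theta-\theta_\infty^*$ lies in the range of $\Sigma_\infty$. By Lemma 1(i), $(\theta_t)$ is bounded.

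*Suppose that $\lambda_t$ is bounded*, so that $\Sigma_\infty\ne0$. By Lemma 1(i), (6), and Cauchy–Schwarz, $\sum z_t|e_t|<\infty$. By (2), $D_t$ converges, and so does $\theta_t$.

Let $b$ be an accumulation point of $(a_t)$. It maximizes $U(\cdot,\theta_\infty)$. Since $z_t\to0$, we have $\Sigma_\infty\phi(b)=0$, so $\phi(b)\cdot(\Theta-\theta^*_\infty)=0$. Since $e_t\to0$, it follows that $Q(b)=\phi(b)\cdot\theta_\infty$. This gives Proposition 1(i) and $\pi(b)=V(\theta_\infty)$. There are at most two such $b$ by Assumption 2, and at most $d-1$ by Assumption 1 applied to a nonzero row of $\Sigma_\infty$.

If $d=2$, let $a_\infty$ be the limiting action. The vectors $\phi(a_\infty)$ and $\psi(a_\infty)$ are linearly independent by Assumption 1, so $\psi(a_\infty)^\top\Sigma_\infty\psi(a_\infty)>0$. This is the variance of $\pi'(a_\infty)$, which is normal given $\mathcal F_\infty$. Hence $a_\infty\ne a^*$ almost surely.

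*Suppose that $\lambda_t\to\infty$* and that all accumulation points of $(\theta_t)$ are regular. Then (12) holds. So does (16), almost surely. Indeed, Markov's inequality gives $\mathbb P(|\xi_{t+1}|>\sqrt{\lambda_t}\mid\mathcal F_t)\le C\lambda_t^{-8}$, so the conditional probability of the event in (16) at $t$ is at most $Cz_t^2$. This is summable by (6), and the Borel–Cantelli lemma applies.

Take compact sets $\mathcal K_m$ whose interiors increase to the set of regular beliefs. For each $m$ and each rational $p>0$, fix $\delta(m,p)\le p$ as in Lemma 3. Let $E_{m,n}$ be the event that $\lambda_t\to\infty$ and all steps $t\ge n$ are good for $\mathcal K_m$. By Lemma 3, $\mathbb P(E_{m,n}\mid\mathcal F_T)\le1/2$ whenever $T\ge n$ is a $(p,\delta(m,p))$-trap. By Lévy's zero–one law, $\mathbb P(E_{m,n}\mid\mathcal F_T)\to1$ almost surely on $E_{m,n}$. Hence, almost surely on $E_{m,n}$, there are only finitely many such traps for each rational $p$.

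Every path satisfying (12) lies in some $E_{m,n}$, and the $p$ in Lemma 8 can be lowered to a rational number. So $\underline V<\pi(a^*)$ occurs only on a null set. Lemma 5 gives $a_t\to a^*$ and $\theta_t\to\theta^\circ$. The remaining conclusions follow from $\phi(a^*)\cdot\theta^\circ=Q(a^*)$ and continuity. □

**Proof of Theorem 1 and Proposition 1.** The argument for bounded $\lambda_t$ did not use regularity. If $\lambda_t\to\infty$, then $\theta^*_t\to\Theta$, and Lemma 1(iii) with $J=A$ puts every accumulation point of $(\theta_t)$ in the convex hull of the compact set of interpolants of $Q$. The inequalities in Assumption 3 are preserved by convex combinations. So these points are regular, and Theorem 2 applies. □

### A.5 Proof of Theorem 3

Here $\Theta$ is fixed. Since $\pi''(a^*)=U_{aa}(a^*,\theta^\circ)+r(a^*)Q''(a^*)$, condition (5) says that
$$\chi=\frac{r(a^*)Q''(a^*)}{-2U_{aa}(a^*,\theta^\circ)}\in\Big(\frac13,\frac12\Big).$$
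In particular, $Q''(a^*)>0$. Fix $\nu\in(1/3,\chi)$ and let $\omega=\nu/(1-\nu)-1/2>0$. Let $J=[a^*-\rho,a^*+\rho]$ and $J'=[a^*-2\rho,a^*+2\rho]$, with $\rho$ small. We will show that $e_t/q_t$ grows at least as fast as $(\det R_t)^\nu$.

*Step 1: the priors.* Let $\mu_0$ put mass $n_0/2$ on each of $b_0\pm\zeta$, where $b_0=a^*-\rho/2$. We choose $\zeta>0$ small given $\rho$, and then $n_0$ large. Set $R_0=\int\phi\phi^\top d\mu_0$.

Let $\mu_t$ be $\mu_0$ plus unit masses at $a_0,\dots,a_{t-1}$. Denote its mass by $n_t$ and its mean by $m_t$, and let $H_t=\int(a-m_t)^2d\mu_t$. Then $\det R_t=n_tH_t$ and $cH_t\le\lambda_t\le H_t$.

In Steps 1–4, we redefine
$$D_t=\Sigma_t\int\phi\,Q\,d\mu_t,\qquad g_t=Q-\phi\cdot D_t,\qquad e_t=g_t(a_t).$$
Equation (2) still holds, and $D_t$ is an average of secants and hence bounded. So Lemma 2 still holds.

Let $N_t=\theta_t-D_t$, and take any $\theta_0$ with $N_0^\top R_0N_0<1$. We have $N_t=\Sigma_t(R_0N_0+Y_t)$, where $Y_t=\sum_{s<t}\phi_s\epsilon_{s+1}$. Theorem 1 of Abbasi-Yadkori, Pál, and Szepesvári (2011) states that, for predictable regressors and standard normal noise, with probability at least $1-1/n_0$,
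$$Y_t^\top\Sigma_tY_t\le\log\big(n_0^2\det R_t/\det R_0\big)\quad\text{for all }t.$$
Combining this with a normal tail bound, with probability tending to one as $n_0\to\infty$,
$$N_t^\top R_tN_t\le C\log n_t\quad\text{and}\quad|\epsilon_{t+1}|\le\log n_t\quad\text{for all }t.\tag{18}$$

*Step 2: two identities.* Suppose that $\mu_t$ is supported in $J$, and drop the subscript. Then $D=\theta^\circ+O(\rho)$ and $|g'|\le C\rho$ on $J'$. For $b\in J'$, put $x=b-m$ and $K=\phi(b)^\top\Sigma\phi(b)=1/n+x^2/H$. Expanding $g$ around $b$ in the normal equation $\int g\,d\mu=0$, and computing $w$ directly, gives
$$g(b)=g'(b)x-\tfrac12\big(Q''(a^*)+O(\rho)\big)HK,\qquad w(b)=\frac{r(b)x}{H}+r'(b)K.\tag{19}$$
Since $w'=r/H+3r'x/H+r''K$ and $|g|\le C\rho|x|+CHK$, it follows that
$$g'w-w'g=\frac rH(g'x-g)+r'g'K-g\Big(\frac{3r'x}H+r''K\Big)=\Big(\tfrac12r(a^*)Q''(a^*)+O(\rho)\Big)K.\tag{20}$$

If $g(b)>0$ and $w(b)>0$, then (19) gives $HK\le Cg'(b)x\le C\rho|x|$. So $w(b)=r(b)x(1+O(\rho))/H$, and for small $\rho$,
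$$x>0,\qquad g'(b)>0,\qquad K\le w(b),\qquad g(b)\le g'(b)x\le Hw(b).\tag{21}$$

*Step 3: the initial period.* We will prove by induction that
$$a_t\in J,\qquad q_t>0,\qquad W_t:=e_t/q_t\ge(n_tH_t)^\nu.\tag{22}$$

The optimal action under the tangent at $b_0$ is within $O(\rho)$ of $a^*$. It exceeds $b_0$, since $\pi'(b_0)>0$. At that action, the misfit $g$ of the tangent satisfies $0<g\le C\rho g'$ by convexity. So $\pi'=(rg)'>0$ there, and the action lies in $(b_0,a^*)$.

For small fixed $\zeta$, as $n_0\to\infty$, the action $a_0$ therefore approaches a point of $(b_0,a^*)$, and $e_0$ and $n_0q_0$ approach positive limits. Thus $W_0\ge cn_0$. Since $(n_0H_0)^\nu\le n_0^{2\nu}$ and $2\nu<1$, for large $n_0$,
$$\log W_0\ge1+\nu\log\det R_0.\tag{23}$$

*Step 4: the induction.* Suppose that (18) holds and that (22) holds through period $t$. Drop the subscript $t$. By (21), $k\le q$ and $W\le H\le n$. Hence $W\ge(nW)^\nu$, that is, $W\ge n^{1/2+\omega}$. Also $e\ge Wk\ge W/n$ and $z\le C\sqrt{k/W}$. Consequently,
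$$\frac k{e^2}+\frac1{eW}+\frac z{kW}\le\frac{Cn}{W^2}\le Cn^{-2\omega}.\tag{24}$$

Since $\lambda\ge c\sqrt n$, (18) makes $N_t$ and $N_{t+1}$ uniformly small for large $n_0$. So $\theta_t$ and $\theta_{t+1}$ are within $O(\rho)$ of $\theta^\circ$, and the step is good for a fixed compact neighborhood of $\theta^\circ$. Moreover, $\xi_{t+1}=e-\phi_t\cdot N_t+\epsilon_{t+1}=O(\log n)$.

By (8) and (9), $(1+k)e_{t+1}/e$ and $(1+k)q_{t+1}/q$ are both $1+O(\log n/W)$. In particular, $e_{t+1}$ and $q_{t+1}$ are positive. Apply (20) to $\mu_{t+1}$ at $b=a_t$, where $g$, $w$, and $K$ equal $e$, $q$, and $k$ divided by $1+k$. This gives
$$\frac{\alpha_t}W-\beta_t=\chi_t\frac ke,\qquad\chi_t=\chi+O(\rho),$$
with $\chi_t$ measurable with respect to $\mathcal F_t$. Taking logarithms in (8) and (9) and using (24),
$$\log\frac{W_{t+1}}{W_t}=\chi_t\frac ke\,\xi_{t+1}+O\big(kn^{-2\omega}\log^2n\big).$$
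By (18) and (24), $|\phi_t\cdot N_t|/e\le Cn^{-\omega}\sqrt{\log n}$. Since $\chi>\nu$, for small $\rho$ and large $n_0$,
$$\log\frac{W_{t+1}}{W_t}\ge\nu\log(1+k_t)+\chi_t\frac{k_t}{e_t}\epsilon_{t+1}.\tag{25}$$

The last terms in (25), stopped at the first failure of (22), are martingale differences. By (24), their total conditional variance is at most $C\sum k_tn_t^{-2\omega}$. Since $\prod_{s<t}(1+k_s)=\det R_t/\det R_0$, we have $\sum_{s<t}k_s\le C\log n_t$. Summing over dyadic ranges of $n_t$ bounds the variance by $Cn_0^{-2\omega}\log n_0$. So, with probability tending to one, this martingale never falls below $-1$. On that event, (23) and (25) give the bound on $W_{t+1}$ in (22).

It remains to check that $a_{t+1}\in J$. By (7), $a_{t+1}\in J'$ for large $n_0$, so (21) applies to $\mu_{t+1}$ at $b=a_{t+1}$. It gives $a_{t+1}>m_{t+1}\ge a^*-\rho$, and $(rg_{t+1})'(a_{t+1})>0$ for small $\rho$. By the first-order condition,
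$$\pi'(a_{t+1})=(rg_{t+1})'(a_{t+1})-\psi(a_{t+1})\cdot N_{t+1}\ge-C|N_{t+1}|.$$
For large $n_0$, this implies $a_{t+1}\le a^*+\rho$, completing the induction.

*Step 5: the limit.* For large $n_0$, with probability at least $1-\varepsilon$, (18) and (22) hold in all periods. Then $\lambda_t\ge c\sqrt{n_t}\to\infty$ and $N_t\to0$. In the notation of Section 3,
$$\theta_t^*-\Theta=\Sigma_t\big(R_0(\theta_0-\Theta)+Y_t\big)\to0.$$
So (12) holds, and $e\ge0$ throughout $\Omega$. Lemma 7 excludes $\underline V<\pi(a^*)$, and Lemma 5 gives $a_t\to a^*$.

All estimates are uniform under small changes in $(n_0,b_0,\zeta,\theta_0)$. These parameters are local coordinates for normal priors on $\mathbb R^2$, so the conclusion holds on an open set of priors. □
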